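# Solvability up to a polylogarithmic perturbation for separately Lipschitz systems of nonconvex variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a system of $n$ variational inequalities on weakly compact, possibly nonconvex, subsets of a real Hilbert space $H$, each of diameter at most $\nu$. The operator of the system takes values in $H^n$ and is only assumed to be $\mu$-Lipschitz continuous in each variable separately. Given $M\ge2$ unit vectors of $H^n$, we prove that the system becomes solvable after a constant perturbation whose components along these vectors are $O(\mu\nu\log^{3/2}M)$. This bound depends neither on $n$ nor on $\dim H$, and in general it cannot be lowered below order $\mu\nu\sqrt{\log M}$. On finite $2r$-separated sets, a polylogarithmic smallness condition on $\mu\nu$ gives an exact solution of the system with the usual regularizing term. The main tool is an approximate fixed point theorem for discontinuous mappings. It is a nonlinear counterpart, with one more logarithm, of Banaszczyk's vector balancing bound for $M$ linear functionals. The proof is not constructive.

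**MSC:** 47J20; 47H10; 49J40; 11K38.

**Keywords:** system of nonconvex variational inequalities, discontinuous projection, approximate fixed point, vector balancing, Bott periodicity.

## 1 Introduction

The theory of variational inequalities began with the existence theorems of Stampacchia [1] and of Hartman and Stampacchia [2]. On a closed convex set, the metric projection turns such an inequality into a fixed point problem for a continuous mapping. Existence then follows from the theorems of Banach or Brouwer.

Near a uniformly prox-regular set the projection is still Lipschitz continuous [3]. This has led to many articles on nonconvex variational inequalities; see [4,5], and [6] for corrections to part of this literature. In 2012, Wen, Long and Gong [5] introduced a system of two such inequalities with a quadratic regularizing term and analyzed a projection method for it. Their proof assumes a Lipschitz continuous projection and starts from a given solution. Away from the set, however, the projection may jump, and a solution need not exist (Example 4.2). It is therefore natural to ask how far a system can be from having a solution. In a large system all the projections may jump at once, and the question is whether these jumps add up.

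The estimates that we know for general nonlinear mappings do let them add up. The fixed point theorems of Klee [7] and of Cromme and Diener [8] bound the error by the total jump. The Shapley–Folkman method [9,10] needs the variables to interact through a sum. Azrieli and Shmaya [11] used random rounding to obtain an error of order $\sqrt{n\log n}$ for Lipschitz games with $n$ players and a fixed number of actions. A bound of the same order is known for the discrepancy of non-additive functions [12], and sparse families of coverage functions are treated in [13].

For *affine* mappings much more is true, because a solution of the convexified problem can be rounded by discrepancy theory [14]. If each jump has Euclidean norm at most one, Banaszczyk's theorem [15] gives an error $O(\sqrt{\log M})$ along any $M$ unit vectors. The recent proof of the Komlós conjecture by Guo, Fang and Lu [16] gives $O(1)$ along orthonormal vectors. For nonlinear mappings this rounding step fails even when $M=2$ (Example 4.3).

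In this article we show that a polylogarithmic bound holds nevertheless. If the sets are weakly compact of diameter at most $\nu$, and the operator is $\mu$-Lipschitz continuous in each variable for the Hilbert norm of $H^n$, then a perturbation of size $O(\mu\nu\log^{3/2}M)$ along $M$ prescribed unit vectors makes the system solvable. No monotonicity is needed. Every variable may act on every inequality, and the inequalities on which it acts strongly may change from point to point. We prove existence only, and make no claim about the convergence of an iteration.

The proof encodes the projection onto a lattice in a family of matrices and applies Bott periodicity. Several ingredients are borrowed. The anticommuting matrices are weighted versions of the signed cube matrix used by Huang [17]. Adding a Clifford potential to such an operator goes back to Callias [18]. We were also guided by its use in the proof of Gromov's cube inequality [19] and in the spectral localizer [20]. Lemma 2.3 is a vector-valued variant of the Fourier series proof of Bernstein's inequality; for such arguments in operator theory, see [21].

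## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $H^n$ carries the norm $(\sum_i\|x_i\|^2)^{1/2}$. The set of points of $K$ nearest to $w$ is denoted by $P_K(w)$. For matrices we write $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. A scalar function on a finite set is identified with the corresponding diagonal matrix. For $M\ge2$, put
$$\ell(M)=\bigl(2+\sqrt{\ln M}\bigr)\ln(3M).$$

**Definition 2.1.** Let $K\subset H$ be nonempty and bounded, let $C$ be its closed convex hull, and let $\nu>0$. We say that $K$ has *defect at most $\nu$* if for every $w\in H$ there is $\chi(w)\in K$ such that
$$\|\chi(w)-P_Cw\|\le\nu,\qquad \langle w-P_Cw,\,v-\chi(w)\rangle\le0,\quad\forall v\in K.$$

**Remark 2.1.** A weakly compact set of diameter at most $\nu$ has defect at most $\nu$: let $\chi(w)$ maximize $\langle w-P_Cw,\cdot\rangle$ on $K$. Much smaller values are often possible. For a bounded closed convex set every $\nu>0$ is admissible. For a nonconvex compact subset of $\mathbb R$, one may take half the length of its largest gap.

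**Definition 2.2.** Let $K=K_1\times\dots\times K_n\subset H^n$ and $\mu>0$. An operator $S=(S_1,\dots,S_n):K\to H^n$ is *$\mu$-Lipschitz continuous in each variable* if
$$\|S(x)-S(x')\|\le\mu\|x_j-x'_j\|$$
whenever $x,x'\in K$ differ only in the $j$th component, $1\le j\le n$.

For $r>0$, we consider the problem of finding $x\in K$ such that
$$\langle S_i(x),v-x_i\rangle+\frac1{2r}\|v-x_i\|^2\ge0,\quad\forall v\in K_i,\ i=1,\dots,n.\tag{2.1}$$
If $n=2$, $K_1=K_2$ is uniformly $r$-prox-regular, and
$$S_1(x)=\rho T_1(x_2,x_1)+x_1-g(x_2),\qquad S_2(x)=\eta T_2(x_1,x_2)+x_2-h(x_1),$$
then every solution of (2.1) solves the system of Wen, Long and Gong [5].

For $e\in H^n$, we also consider the perturbed problem of finding $x\in K$ such that
$$\langle S_i(x)+e_i,\,v-x_i\rangle\ge0,\quad\forall v\in K_i,\ i=1,\dots,n.\tag{2.2}$$
A solution of (2.2) solves (2.1) for the operator $S+e$ and every $r>0$. If $n=1$ and $e=0$, then (2.2) is the problem considered by Noor [4].

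Let $N\ge2$ be even. On $\Sigma=\mathbb C^{2^{N/2}}$ fix Hermitian matrices $\gamma_0,\dots,\gamma_N$ with $\gamma_k^2=I$ and $\{\gamma_k,\gamma_l\}=0$ for $k\ne l$. Let $\Sigma^\pm$ be the eigenspaces of $\gamma_0$. For $y\in\mathbb R^N$, let $c(y):\Sigma^+\to\Sigma^-$ be the restriction of $\sum_{k=1}^Ny_k\gamma_k$. We use the following form of Bott periodicity.

**Lemma 2.1** [22]. *After a choice of bases, the restriction of $c$ to the unit sphere of $\mathbb R^N$ represents a generator of $\pi_{N-1}(GL_\infty(\mathbb C))\cong\mathbb Z$.*

In this group, direct sums of matrix functions correspond to sums, and pointwise inverses to negatives. This yields a matrix form of the Poincaré–Miranda theorem.

**Lemma 2.2.** *Let $J$ be a Hermitian involution of a finite-dimensional complex Hilbert space $E$, with $\operatorname{tr}J\neq0$. Let $D(y)$, $y\in Y=[-R,R]^N$, be a continuous family of Hermitian operators on $E\otimes\Sigma$ that anticommute with $J\otimes\gamma_0$. Suppose that, for $1\le k\le N$, the operator $\pm\{D(y),J\otimes\gamma_k\}$ is positive definite when $y_k=\pm R$. Then $D(y)$ is singular for some $y\in Y$.*

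**Proof.** Put $D_0(y)=\sum_ky_kJ\otimes\gamma_k$ and $D_\theta=\theta D+(1-\theta)D_0$ for $0\le\theta\le1$. Since $\{D_0,J\otimes\gamma_k\}=2y_kI$, the operator $\{D_\theta,J\otimes\gamma_k\}$ is definite when $|y_k|=R$. Its quadratic form vanishes on $\ker D_\theta$. Hence $D_\theta$ is invertible on $\partial Y$.

Let $D_\theta^+$ be the part of $D_\theta$ that maps the $+1$ eigenspace of $J\otimes\gamma_0$ to the $-1$ eigenspace. Then $D_0^+$ and $D_1^+$ are homotopic through invertible matrices on $\partial Y$. If $E^\pm$ are the eigenspaces of $J$, then $D_0^+$ is the direct sum of $\dim E^+$ copies of $c(y)$ and $\dim E^-$ copies of $-c(y)^*=-\|y\|^2c(y)^{-1}$. By Lemma 2.1, its class is $\operatorname{tr}J$ times a generator, which is not zero. So $D_1^+$ cannot be invertible on all of $Y$. □

Let $A=(A_\alpha)$ be a finite family of matrices with rows and columns indexed by a finite set $Q$. Put
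$$\|A\|=\sup_{\|\xi\|=1}\Bigl(\sum_\alpha\|A_\alpha\xi\|^2\Bigr)^{1/2},\qquad |A|(z,z')=\Bigl(\sum_\alpha|A_\alpha(z,z')|^2\Bigr)^{1/2}.$$
By Minkowski's inequality, $\|A\|$ is at most the operator norm $\|\,|A|\,\|$ of the nonnegative matrix $|A|$. Given $f:Q\to\mathbb R^d$, let $\partial A$ be the family $([A_\alpha,f_i])_{\alpha,i}$. Its entries are $A_\alpha(z,z')(f_i(z')-f_i(z))$.

**Lemma 2.3.** *Suppose that $\|f(z')-f(z)\|\le1$ whenever $|A|(z,z')\ne0$. Then $|\partial A|\le|A|$ entrywise, and for every $s>0$,*
$$\|\partial A\|\le s\|A\|+2e^{-s^2/2}\,\|\,|A|\,\|.$$

**Proof.** The first assertion is clear. Let $\omega$ be the $4s$-periodic function with $\omega(a)=a$ on $[-s,s]$ and $\omega(a)=2s-a$ on $[s,3s]$. Then
$$\omega(a)=\frac{8s}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi a}{2s},$$
and the absolute values of the coefficients add up to $s$.

Write $\Delta=f(z')-f(z)$. For $\zeta\in\mathbb R^d$, let $A^\zeta$ be the family with entries $A_\alpha(z,z')\,\omega(\langle\zeta,\Delta\rangle)$. Multiplying the entries by $e^{\mathrm i\theta\langle\zeta,\Delta\rangle}$, with $\theta$ real, conjugates all the $A_\alpha$ by one diagonal unitary matrix. Hence $\|A^\zeta\|\le s\|A\|$.

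Now let $\zeta$ be a standard Gaussian vector and put $A'=(\mathbb E\,\zeta_iA^\zeta_\alpha)_{\alpha,i}$. The random variables $\zeta_i$ are orthonormal, so Bessel's inequality gives
$$\sum_{\alpha,i}\|\mathbb E\,\zeta_iA_\alpha^\zeta\xi\|^2\le\mathbb E\sum_\alpha\|A_\alpha^\zeta\xi\|^2\le s^2\|A\|^2\|\xi\|^2.$$
Thus $\|A'\|\le s\|A\|$. Gaussian integration by parts gives
$$\mathbb E\,\zeta_i\,\omega(\langle\zeta,\Delta\rangle)=\Delta_i\,\mathbb E\,\omega'(\langle\zeta,\Delta\rangle).$$
For $\|\Delta\|\le1$ we have
$$0\le1-\mathbb E\,\omega'(\langle\zeta,\Delta\rangle)\le2\,\mathbb P(|\zeta_1|>s)\le2e^{-s^2/2}.$$
Therefore $|\partial A-A'|\le2e^{-s^2/2}|A|$ entrywise, and the result follows. □

## 3 Projection methods

We first write system (2.1) as a fixed point problem.

**Lemma 3.1.** *A point $x\in K$ solves (2.1) if and only if $x_i\in P_{K_i}(x_i-rS_i(x))$ for all $i$.*

**Proof.** The left side of (2.1), multiplied by $2r$, equals $\|v-x_i+rS_i(x)\|^2-\|rS_i(x)\|^2$. □

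These projections are in general discontinuous. In Section 4, all the discontinuities will be transferred to a single one, the projection onto the lattice box
$$X=\{-L,-L+1,\dots,L\}^m\subset\mathbb R^m,$$
where $L$ and $m$ are positive integers. Two points of $X$ are *neighbors* if their distance is $1$. We now describe $P_X$ by a continuous family of matrices.

Let $Z=\{-L,-L+\frac12,\dots,L\}$. By a half-integer we mean an element of $\mathbb Z+\frac12$. For $\sigma\in\mathbb R$, define a real symmetric matrix $b(\sigma)$, indexed by $Z$, by
$$b(\sigma)(a,a+\tfrac12)=(a-\sigma)_+,\qquad b(\sigma)(a,a-\tfrac12)=(\sigma-a)_+$$
for the half-integers $a\in Z$. All entries other than these and their transposes are zero. Let $u(z,\sigma)$ be the sum of the entries in row $z$. It is continuous in $\sigma$.

Put $\kappa(z)=(-1)^{2z}$. On $E=(\mathbb C^Z)^{\otimes m}=\mathbb C^{Z^m}$ define, for $\sigma\in\mathbb R^m$,
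$$J=\kappa^{\otimes m},\qquad B_j(\sigma)=\kappa^{\otimes(j-1)}\otimes b(\sigma_j)\otimes I^{\otimes(m-j)},\qquad B(\sigma)=\sum_{j=1}^mB_j(\sigma).$$
For $z\in Z^m$, put $u(z,\sigma)=(u(z_j,\sigma_j))_{j\le m}$, and let $\lfloor z\rfloor\in X$ be obtained by rounding every coordinate down.

**Lemma 3.2.** *Fix $\sigma\in\mathbb R^m$ and write $B=B(\sigma)$.*

(i) *$\operatorname{tr}J=1$ and $\{B,J\}=0$. If $B(z,z')\ne0$, then $\lfloor z\rfloor$ and $\lfloor z'\rfloor$ are equal or are neighbors.*

(ii) *$Z^m$ is a disjoint union of sets $Q$, called blocks, such that $\mathbb C^Q$ is invariant under $B$ and $u=u(z,\sigma)$ is constant on $Q$. On $\mathbb C^Q$ we have*
$$B^2=\|u\|^2I,\qquad\|\,|B|\,\|\le\sum_ju_j.$$

(iii) *If $u(z_j,\sigma_j)\ne0$, then it is the distance from $\sigma_j$ to some half-integer. If $u(z,\sigma)=0$, then $\lfloor z\rfloor\in P_X(\sigma)$.*

**Proof.** (i) The set $Z$ contains $2L+1$ integers and $2L$ half-integers, so $\operatorname{tr}\kappa=1$. The matrix $b$ only joins points at distance $\frac12$, so $\{b,\kappa\}=0$. All three assertions follow.

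(ii) The row of $b(\sigma_j)$ indexed by a half-integer has at most one nonzero entry. The row indexed by an integer $k$ contains $(k-\frac12-\sigma_j)_+$ if $k>-L$, and $(\sigma_j-k-\frac12)_+$ if $k<L$. Again at most one entry is nonzero. So the nonzero entries split $Z$ into pairs and single points, the function $u(\cdot,\sigma_j)$ is constant on each part, and $b(\sigma_j)^2=u(\cdot,\sigma_j)^2$.

Take as blocks the products of such parts. The $B_j$ anticommute with one another because $\{b,\kappa\}=0$. Hence $B^2=\sum_jB_j^2=\|u\|^2I$ on a block. On the same block, $|B_j|$ is $u_j$ times a permutation matrix, which gives the second estimate.

(iii) The first assertion is clear from the entries. If $z_j$ is an integer, its row vanishes exactly when $z_j$ is a point of $\{-L,\dots,L\}$ nearest to $\sigma_j$. If $z_j$ is a half-integer, its row vanishes exactly when $\sigma_j=z_j$, and then $\lfloor z_j\rfloor$ is such a nearest point. □

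The next lemma is the central estimate. Fix $M\ge2$, an even $N$, and vectors $t_1,\dots,t_N\in H$ of norm at most one. Put
$$\Gamma=2+\sqrt{\ln M},\qquad\lambda=\frac2{3\Gamma}.$$

**Lemma 3.3.** *Let $Q$ be a block of $B=B(\sigma)$ on which at most $M$ of the numbers $u_j$ are nonzero. Let $f:Q\to H$ satisfy $\|f(z)-f(z')\|\le1$ whenever $B(z,z')\ne0$. For $y\in\mathbb R^N$, put*
$$\phi_k(z)=\sinh\bigl(\lambda(y_k-\langle f(z),t_k\rangle)\bigr),\qquad V=\sum_{k=1}^NJ\phi_k\otimes\gamma_k.\tag{3.1}$$
*If $B\otimes I+\tau V$ is singular on $\mathbb C^Q\otimes\Sigma$ for some $\tau>0$, then $\sum_k\phi_k(z)^2\le N/3$ for some $z\in Q$.*

**Proof.** Only finitely many vectors of $H$ are involved, so we may take $H=\mathbb R^d$. We restrict all operators to the block. Let $\xi$ be a unit null vector. Since $V^2=\sum_k\phi_k^2\otimes I$, it suffices to prove that $\|V\xi\|^2\le N/3$.

We have $(B\otimes I)\xi=-\tau V\xi$ and $\|(B\otimes I)\xi\|=\|u\|$. If $u=0$, then $V\xi=0$ and we are done. So let $u\neq0$. The same two identities give
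$$\bigl|\langle\{B\otimes I,V\}\xi,\xi\rangle\bigr|=2\|u\|\,\|V\xi\|.\tag{3.2}$$

We estimate the left side in another way. By Lemma 3.2(ii), $\|\,|B|\,\|\le\sqrt M\|u\|$. Lemma 2.3 with $s=\sqrt{\ln M}$ gives $|\partial^pB|\le|B|$ and
$$\|\partial^{p+1}B\|\le s\|\partial^pB\|+2\|u\|,\qquad p\ge0.$$
Since $\|B\|=\|u\|$, induction yields
$$\|\partial^pB\|\le\Gamma^p\|u\|.\tag{3.3}$$
For $\alpha\in\{1,\dots,d\}^p$ and $a\in\mathbb R^d$, write $a^\alpha=a_{\alpha_1}\cdots a_{\alpha_p}$. The members of the family $\partial^pB$ are the matrices $B^{(\alpha)}$ with entries $B(z,z')(f(z')-f(z))^\alpha$.

Let $\phi_{k,p}(z)$ be the $p$th derivative of $\sinh$ at the point $\lambda(y_k-\langle f(z),t_k\rangle)$. Then $\phi_{k,p}^2\le1+\phi_k^2$, and Taylor's series gives
$$\phi_k(z')-\phi_k(z)=\sum_{p\ge1}\frac{(-\lambda)^p}{p!}\,\phi_{k,p}(z)\sum_{\alpha\in\{1,\dots,d\}^p}t_k^\alpha\,(f(z')-f(z))^\alpha .$$
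Multiplying by $B(z,z')$ gives the entries of $[B,\phi_k]$. As $B$ anticommutes with $J$, we obtain
$$\{B\otimes I,V\}=-\sum_kJ[B,\phi_k]\otimes\gamma_k=-\sum_{p\ge1}\frac{(-\lambda)^p}{p!}\sum_{\alpha\in\{1,\dots,d\}^p}V_\alpha\,(B^{(\alpha)}\otimes I),\tag{3.4}$$
where
$$V_\alpha=\sum_kt_k^\alpha\,J\phi_{k,p}\otimes\gamma_k.$$
Each $V_\alpha$ is Hermitian. Its coefficients are diagonal and the $\gamma_k$ anticommute, so for each $p$,
$$\sum_{\alpha\in\{1,\dots,d\}^p}V_\alpha^2=\sum_k\|t_k\|^{2p}\phi_{k,p}^2\otimes I\le NI+V^2.\tag{3.5}$$

Apply the Cauchy–Schwarz inequality to each sum over $\alpha$ in (3.4), and use (3.3) and (3.5). This gives
$$\bigl|\langle\{B\otimes I,V\}\xi,\xi\rangle\bigr|\le(e^{\lambda\Gamma}-1)\,\|u\|\,\bigl(N+\|V\xi\|^2\bigr)^{1/2}.$$
Since $e^{2/3}-1<1$, comparison with (3.2) shows that $4\|V\xi\|^2\le N+\|V\xi\|^2$, as required. □

## 4 Main results

We begin with an approximate fixed point theorem for mappings that pass through the projection $P_X$. The solvability of the systems will follow from it.

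**Theorem 4.1.** *Let $M\ge2$, let $t_1,\dots,t_M\in H$ have norm at most one, and let $W$ be their linear span. Let $\psi:W\to\mathbb R^m$ be continuous. Let $f:X\times W\to H$ be bounded and continuous in the second variable, and suppose that, for some $\delta>0$,*
$$\|f(x,w)-f(x',w)\|\le\delta$$
*for all $w\in W$ and all neighbors $x,x'\in X$. Then there are $w\in W$ and $x\in P_X(\psi(w))$ such that*
$$|\langle w-f(x,w),t_k\rangle|\le\tfrac32\,\delta\,\ell(M),\qquad k=1,\dots,M.\tag{4.1}$$

**Proof.** By scaling we may take $\delta=1$. Put $N=M$ if $M$ is even. Otherwise put $N=M+1$ and $t_N=0$. Define
$$\Lambda v=(\langle v,t_k\rangle)_{k\le N}\quad(v\in H),\qquad\Phi(a)=\sum_{k=1}^N\sinh^2(\lambda a_k)\quad(a\in\mathbb R^N).$$
The function $\Phi$ is strictly convex and coercive, and $\Lambda$ is injective on $W$. So for each $y\in\mathbb R^N$, the function $w\mapsto\Phi(y-\Lambda w)$ has a unique minimizer $w(y)$ in $W$, which depends continuously on $y$.

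Choose $R>\sup\|f\|$ and let $Y=[-R,R]^N$. We claim that there are $y\in Y$ and $x\in X$ with
$$x\in P_X\bigl(\psi(w(y))\bigr),\qquad\Phi\bigl(y-\Lambda f(x,w(y))\bigr)\le N/3.\tag{4.2}$$

*Step 1: general position.* The set $X$ is finite, $Y$ is compact, and $P_X$ has a closed graph. Hence the claim is preserved under limits of $\psi$ that are uniform on $w(Y)$. We may therefore take $\psi$ to be polynomial.

Since $\dim W\le M$, any $M+1$ components of $\psi$ map $W$ onto a null subset of $\mathbb R^{M+1}$. After adding an arbitrarily small constant vector to $\psi$, we may thus assume that $\psi(w)$ never has more than $M$ half-integer components. By compactness, there is then $\varepsilon_0>0$ such that, for every $y\in Y$, at most $M$ components of $\psi(w(y))$ lie within $\varepsilon_0$ of a half-integer.

*Step 2: a singular operator.* For $y\in Y$, let $V(y)$ be given by (3.1) for the function $z\mapsto f(\lfloor z\rfloor,w(y))$ on $Z^m$. For $\tau>0$, put
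$$D(y)=B\bigl(\psi(w(y))\bigr)\otimes I+\tau V(y).$$
This is a continuous family of Hermitian operators that anticommute with $J\otimes\gamma_0$. Moreover,
$$\{D(y),J\otimes\gamma_k\}=2\tau\,\phi_k\otimes I,$$
and by the choice of $R$ we have $\pm\phi_k>0$ on $Z^m$ when $y_k=\pm R$. By Lemma 2.2, some $D(y^\tau)$ is singular. It respects the decomposition into blocks, so it has a unit null vector $\xi$ supported on a single block $Q^\tau$.

*Step 3: the limit $\tau\to0$.* On $Q^\tau$ we have
$$\|u\|=\tau\|V(y^\tau)\xi\|\le\tau\max_{y\in Y}\|V(y)\|.\tag{4.3}$$
For small $\tau$ this is less than $\varepsilon_0$. By Step 1 and Lemma 3.2(iii), at most $M$ of the $u_j$ are then nonzero. By Lemma 3.2(i), the hypothesis of Lemma 3.3 on $f$ also holds. Hence there is $z^\tau\in Q^\tau$ with
$$\Phi\bigl(y^\tau-\Lambda f(\lfloor z^\tau\rfloor,w(y^\tau))\bigr)\le N/3.$$
Along a suitable sequence $\tau\to0$, the point $z^\tau=z$ is constant and $y^\tau\to y$. By (4.3) and the continuity of $u$, we get $u(z,\psi(w(y)))=0$. Lemma 3.2(iii) now gives (4.2) with $x=\lfloor z\rfloor$.

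*Step 4: conclusion.* Put $w=w(y)$. Since $\Lambda H=\Lambda W$, the definition of $w(y)$ and (4.2) also give $\Phi(y-\Lambda w)\le N/3$. Whenever $\Phi(a)\le N/3$, we have
$$e^{2\lambda|a_k|}\le2+4\sinh^2(\lambda a_k)\le2+\tfrac43(M+1)\le3M,$$
so that $|a_k|\le\frac34\ell(M)$. Applying this to $y-\Lambda f(x,w)$ and to $y-\Lambda w$, and subtracting, we obtain (4.1). □

**Corollary 4.1.** *Let $M\ge2$ and $\varepsilon,\delta>0$. Let $F:\varepsilon\mathbb Z^M\to\mathbb R^M$ be bounded, with $\|F(a)-F(a')\|_2\le\delta$ whenever $\|a-a'\|_2=\varepsilon$. Then some $a\in\varepsilon\mathbb Z^M$ satisfies*
$$\|a-F(a)\|_\infty\le\tfrac\varepsilon2+\tfrac32\,\delta\,\ell(M).$$

**Proof.** Apply Theorem 4.1 with the coordinate vectors, $f(x,w)=F(\varepsilon x)$ and $\psi(w)=w/\varepsilon$. By (4.1), $w$ is bounded independently of $L$. For large $L$ we therefore have $\|\varepsilon x-w\|_\infty\le\varepsilon/2$, and we take $a=\varepsilon x$. □

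We now turn to the system (2.2).

**Theorem 4.2.** *Let $K_1,\dots,K_n\subset H$ be nonempty bounded sets of defect at most $\nu$, for instance weakly compact sets of diameter at most $\nu$. Let $S:K\to H^n$ be $\mu$-Lipschitz continuous in each variable. Let $M\ge2$, and let $t_1,\dots,t_M\in H^n$ have norm at most one. Then there is $e\in H^n$ such that (2.2) has a solution and*
$$|\langle e,t_k\rangle|\le4\mu\nu\,\ell(M),\qquad k=1,\dots,M.\tag{4.4}$$
*In particular, if $H=\mathbb R^d$ and $nd\ge2$, all coordinates of $e$ can be taken to be at most $4\mu\nu\,\ell(nd)$ in absolute value.*

**Proof.** Let $C_i$ and $\chi_i$ be as in Definition 2.1, and put $C=\prod_iC_i$. Let $W$ be the span of the $t_k$. Choose finite-dimensional subspaces $W_i\subset H$ with $W\subset\prod_iW_i$. Using an orthonormal basis of each $W_i$, identify this product with $\mathbb R^m$. We may assume $m\ge1$, since the case $H=\{0\}$ is trivial.

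Let $0<\varepsilon\le1$. For $a=(a_1,\dots,a_n)\in X$, where $a_i\in W_i$, and for $w\in W$, put
$$x(a)=\bigl(\chi_i(\varepsilon a_i)\bigr)_{i\le n},\qquad f(a,w)=P_Cw-S(x(a)),\qquad\psi(w)=w/\varepsilon.$$
The operator $S$ is bounded, because the $K_i$ are bounded and $S$ is Lipschitz continuous in each variable. So $f$ is bounded independently of $\varepsilon$ and $L$.

Two neighbors $a,a'$ differ in only one component, say the $j$th. Since $P_{C_j}$ is nonexpansive,
$$\|\chi_j(\varepsilon a_j)-\chi_j(\varepsilon a'_j)\|\le2\nu+\varepsilon.$$
Thus Theorem 4.1 applies in $H^n$ with $\delta=\mu(2\nu+\varepsilon)$. Let $w$ and $a\in P_X(w/\varepsilon)$ be the resulting points. By (4.1), $w$ lies in a bounded subset of $W$ that does not depend on $L$. Taking $L$ large, we ensure that $\bar w=\varepsilon a$ satisfies $\|\bar w-w\|\le\varepsilon\sqrt m/2$.

Put $x=x(a)$ and $e=P_C\bar w-\bar w-S(x)$. Then
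$$S_i(x)+e_i=-(\bar w_i-P_{C_i}\bar w_i),\qquad x_i=\chi_i(\bar w_i),$$
so (2.2) holds by Definition 2.1. Furthermore,
$$e=\bigl(f(a,w)-w\bigr)+(I-P_C)w-(I-P_C)\bar w.$$
As $I-P_C$ is nonexpansive, it follows that
$$|\langle e,t_k\rangle|\le\tfrac32\mu(2\nu+\varepsilon)\ell(M)+\varepsilon\sqrt m/2 .$$
For small $\varepsilon$ this gives (4.4). □

A set whose distinct points are at least $2r$ apart is uniformly $r$-prox-regular. On such sets the quadratic term in (2.1) can absorb the perturbation.

**Theorem 4.3.** *Let $K_i$ and $S$ be as in Theorem 4.2. Suppose that distinct points of each $K_i$ are at least $2r$ apart, and that each difference set $K_i-K_i$ lies on at most $q$ lines through the origin, where $nq\ge2$. If*
$$4\mu\nu\,\ell(nq)\le1,\tag{4.5}$$
*then (2.1) has a solution. Equivalently, there is $x\in K$ with $x_i\in P_{K_i}(x_i-rS_i(x))$ for all $i$.*

**Proof.** For each $i$ and each of its lines, take a unit vector on that line and place it in the $i$th factor of $H^n$. Apply Theorem 4.2 to these vectors, adding zero vectors if necessary so that $M=nq$. For $v\in K_i$ with $v\ne x_i$, condition (4.5) gives
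$$|\langle e_i,v-x_i\rangle|\le\|v-x_i\|\le\frac1{2r}\|v-x_i\|^2 .$$
Hence (2.2) implies (2.1). The last assertion is Lemma 3.1. □

**Remark 4.1.** For sets with at most $k$ points, one may take $q=k^2$ in any Hilbert space. For $n\geq2$ finite intervals of integers in $\mathbb R$, one may take $q=1$ and $r=\nu=\frac12$. Then (4.5) reads $2\mu\,\ell(n)\le1$, whatever the lengths of the intervals.

Our last theorem concerns a game with $n\ge2$ players, each having $q$ actions. For a pure profile $x$, let $U(x)\in\mathbb R^{nq}$ list the payoffs $U_i(b,x_{-i})$ of all players $i$ from all their actions $b$.

**Theorem 4.4.** *Suppose that a change of action by any one player changes $U(x)$ by at most $\delta>0$ in Euclidean norm. Then there is a pure profile at which no player can gain more than $3\delta\,\ell(nq)$ by deviating.*

**Proof.** For $a=(a_{ib})\in\varepsilon\mathbb Z^{nq}$, let $x_i(a)$ be the first action $b$ that maximizes $a_{ib}$. Changing one coordinate of $a$ changes the action of at most one player. So Corollary 4.1 applies to $F(a)=U(x(a))$. At the resulting point $a$, no player can gain more than $2\|a-F(a)\|_\infty\le\varepsilon+3\delta\,\ell(nq)$. There are finitely many profiles, so we may let $\varepsilon\to0$. □

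**Remark 4.2.** Under this hypothesis, the theorem of Azrieli and Shmaya [11] gives $\delta\sqrt{8n\log(2qn)}$. Their theorem needs only a bound on the change of each single payoff, so neither result contains the other. Theorem 4.4 applies, for example, when a deviation changes the payoff lists of at most $t$ players, each entry by at most $\beta$, *and the affected players may depend on the profile*. The error is then $O(\beta\sqrt{tq}\,\log^{3/2}(nq))$.

We close with three examples on the scope of the results.

**Example 4.1.** Let $H=\mathbb R$, $K_i=\{-1,1\}$ and $S(x)=\mu x$, so that $r=\nu=1$. A solution of (2.2) satisfies $e_ix_i\le-\mu$ for every $i$. Take for the $t_k$ all $M=2^n$ vectors with coordinates $\pm n^{-1/2}$. Then
$$\max_k|\langle e,t_k\rangle|\ge\mu\sqrt n=\mu\nu\sqrt{\log_2M}.$$
So the factor $\ell(M)$ in Theorem 4.2 cannot be replaced by $o(\sqrt{\log M})$. In the same example, (2.1) is solvable only if $\mu\nu\le1$. Thus (4.5) is sharp up to the factor $4\ell(nq)$.

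**Example 4.2.** Let $n=1$, let $K$ be the unit circle in $\mathbb R^2$, and let $S(x)$ be $\mu$ times the rotation of $x$ by a right angle. Letting $v\to x$ from both sides in (2.1) shows that $S(x)$ would have to be normal to the circle. So (2.1) has no solution for any $\mu,r>0$. Uniform prox-regularity alone therefore cannot replace the hypotheses on the sets in Theorem 4.3.

**Example 4.3.** On $\{-1,1\}^n$, let $f(x)=(s,|s|)$, where $s=\sum_jx_j$. Changing one sign changes $f$ by at most $2\sqrt2$. At the origin, the multilinear extension of $f$ takes the value $(0,\mathbb E|s|)$, and $\mathbb E|s|$ has order $\sqrt n$. Every value of $f$ differs from this point by at least $\frac12\mathbb E|s|$ in some coordinate. Hence, unlike in the affine case, a prescribed point of the convexified problem cannot in general be rounded with a small error, even when $M=2$.

**Remark 4.3.** We have not determined the best power of $\log M$ in Theorem 4.2, which lies between $\frac12$ and $\frac32$. For orthonormal vectors $t_k$, we do not know whether a constant suffices, as it does in the Komlós theorem [16].
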